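# A short proof of the extension theorem for locally optimal total tardiness sequences

Claude

*Autonomous unpublished manuscript*

**Abstract**

For the problem $1\,\|\sum T_j$, Brucker, Hurink and Werner defined a neighborhood on the sequences that respect the standard precedence constraints and are locally optimal under adjacent interchanges, with a fixed rule for ties. Their main theorem says that a given final part can be extended to such a sequence in $O(n^2)$ time whenever an extension exists. Strong connectivity of the neighborhood follows. We give a short, self-contained proof, in which the extension is determined by one cut in a sorted list of jobs.

## 1. Introduction

This paper deals with local search for the NP-hard problem $1\,\|\sum T_j$ of minimizing total tardiness on one machine [3]. A local search method moves through a finite set of solutions by applying *operators*. The solutions obtained from $s$ by one operator are the *neighbors* of $s$, and the neighborhood is *strongly connected* if every solution can be reached from every other one.

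Brucker, Hurink and Werner [2] proposed to search only a set $\mathscr S_2$ of solutions that are already locally optimal for a simpler neighborhood. For $1\,\|\sum T_j$, their operators keep a final part of the current sequence, put a new job in front of it, and extend the result to a member of $\mathscr S_2$. The central result of their paper is that an extension, if there is one, can be found in $O(n^2)$ time [2, Theorem 4.1]. It implies strong connectivity [2, Theorem 4.2]. Their proof, the only one we know of, analyzes a 28-step procedure with nested cases by means of seven lemmas [2, Lemmas 4.3–4.9].

We prove both theorems with a three-step procedure and without using any result of [2]. Call a set of jobs *anchored* if its job with the latest due date starts by that due date when it is processed last. We remove jobs, in a prescribed order, until the remaining set is anchored. This one stopping rule has three effects:

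- it replaces the successive searches for three special jobs and an insertion position in [2];
- it yields the local optimality conditions directly, because the sets passed on the way are not anchored;
- it needs no assumption that processing times or due dates are distinct.

Several ingredients come from earlier work. The precedence constraints are due to Emmons [4]. Lemma 2.1 concerns the modified due date rule of Baker and Bertrand [1], which is known to give locally optimal sequences (see Nyirenda [5]) and is the operator *localopt*1 of [2] in another form. Lemma 2.2 is a local version of a criterion of Emmons for the last job of an optimal sequence, and is related to [2, Lemma 4.8]. The sorted list that we use also occurs in [2], and the choice of jobs in Lemma 2.3 is adapted from [2, Lemma 4.9]. Our contribution is the stopping rule and the proof that it permits.

Sections 2.1 and 2.2 contain the complete proof. In Section 2.3, which the proof does not use, we check that our procedure returns the same sequence as the original one.

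## 2. The problem $1\,\|\sum T_j$

Jobs $1,\dots,n$ have processing times $p_j>0$ and due dates $d_1\le\dots\le d_n$. The words *smaller* and *larger* refer to job numbers, and *shorter* and *longer* to processing times. For a set $U$ of jobs let $p(U)=\sum_{j\in U}p_j$. Sequences are processed without idle time, from time $0$ unless stated otherwise. The starting and completion times of job $j$ are $S_j$ and $C_j$.

### 2.1. Basic properties

We first recall the definitions of [2]. There is a precedence constraint $j\to k$ if $j<k$ and $p_j\le p_k$. For $j<k$ and a time $T$, the relation $(j,k)_T$ holds if
$$p_j\le p_k\quad\text{or}\quad T+p_j\le d_k, \tag{2.1}$$
and $(k,j)_T$ holds otherwise.

We call a sequence *stable* if it respects $\to$ and $(x,y)_{S_x}$ holds whenever $y$ directly follows $x$. The set $\mathscr S_2$ consists of the stable sequences of all $n$ jobs. These are the locally optimal sequences meant in [2, Theorem 4.1].

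Let $y$ directly follow $x$, and suppose that $y\to x$ does not hold. Then $(x,y)_{S_x}$ is equivalent to the two conditions

**(a)** if $p_x>p_y$, then $S_y\le d_y$;

**(b)** if $x>y$, then $C_y>d_x+p_x$.

Indeed, for $x<y$ condition (b) is void and (a) is (2.1). For $x>y$ we have $p_x<p_y$, so (a) is void, and (b) says $S_x+p_y>d_x$, as required by (2.1).

For a set $U$ of jobs, build the sequence $mdd(U)$ from left to right. At the current time $T$, append the unscheduled job $j\in U$ whose key $(\max\{d_j,T+p_j\},\,j)$ is lexicographically smallest.

**Lemma 2.1.** *The sequence $mdd(U)$ is stable.*

**Proof.** Let $j<k$. Since $d_j\le d_k$, job $j$ has the smaller key at time $T$ if and only if $T+p_j\le\max\{d_k,T+p_k\}$, which is (2.1). So the chosen job $x$ satisfies $(x,y)_T$ for every other unscheduled job $y$. Moreover, if $j\to k$, then $j$ has the smaller key at all times and is chosen before $k$. □

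**Definition 2.1.** A nonempty set $U$ of jobs with $r=\max U$ is *anchored* if $p(U)\le d_r+p_r$.

**Lemma 2.2.** *Every stable sequence of an anchored set $U$ ends with $\max U$.*

**Proof.** If a job $y$ directly followed $r=\max U$, then (b) would give $p(U)\ge C_y>d_r+p_r$. □

### 2.2. The neighborhood for the $1\,\|\sum T_j$ problem

Let $\pi^F$ be a sequence of distinct jobs and let $R$ be the set of the other jobs. Then $\pi^F$ is a *final sequence* if it is stable when started at time $p(R)$ and none of its jobs is a predecessor, under $\to$, of a job in $R$. An *extension* of $\pi^F$ is a member of $\mathscr S_2$ that ends with $\pi^F$.

If $R$ is empty, we return $\pi^F$. If $\pi^F$ is empty, we return $mdd(R)$, which is an extension by Lemma 2.1. From now on both are nonempty, and $f$ is the first job of $\pi^F$. A job $x\in R$ is *blocked* if it would violate (a) directly before $f$, that is, if
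$$p_x>p_f\quad\text{and}\quad p(R)>d_f .$$
Note that every blocked job is longer than every unblocked job of $R$.

The procedure $localopt(\pi^F)$ is as follows.

1. Let $a$ be the largest blocked job, or $a=0$ if there is none. List the jobs of $R$ that are larger than $a$ as $\beta_1,\dots,\beta_m$ by nondecreasing processing time, with ties in increasing order of job number. Put
$$U_l=R\setminus\{\beta_{l+1},\dots,\beta_m\},\qquad l=0,\dots,m.$$
2. Let $i$ be the largest $l\ge1$ for which $U_l$ is anchored, or $i=0$ if there is none.
3. Form
$$\pi=(mdd(U_i),\ \beta_{i+1},\dots,\beta_m,\ \pi^F).$$
Return $\pi$ if it is stable, and report failure otherwise.

As an illustration, take the instance of [2] with $p=(30,25,8,20,11,6)$ and $d=(44,48,52,56,60,72)$, and let $\pi^F=(4)$. Jobs 1 and 2 are blocked, so the list is $(6,3,5)$. Since $p(U_3)=80$, $p(U_2)=69$ and $d_6+p_6=78$, we get $i=2$ and $\pi=(1,3,2,6,5,4)$.

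The next lemma shows that the search in Step 2 succeeds when it is needed.

**Lemma 2.3.** *If $\pi^F$ has an extension and some job is blocked, then $i\ge1$.*

**Proof.** Fix an extension. Let $v$ be its last blocked job and let $w$ directly follow $v$. Since $v$ is blocked, $w\ne f$. Thus $w$ is the first job of the set $W$ of jobs of $R$ that come after $v$.

The jobs of $W$ are unblocked, hence shorter than both $v$ and $a$. In particular, (a) gives $S_w\le d_w$. They also come after $a$, so the precedence constraints force them to be larger than $a$. Hence $W\subseteq\{\beta_1,\dots,\beta_m\}$.

Let $l$ be minimal with $\beta_l\in W$. Job $\beta_l$ is no longer than $w$ and does not come before $w$, so the precedence constraints give $\beta_l\ge w$. Since $U_{l-1}$ is disjoint from $W$, all its jobs come before $w$. Therefore
$$p(U_{l-1})\le S_w\le d_w\le d_{\beta_l}.$$

If $\beta_l=\max U_l$, the inequality $p(U_{l-1})\le d_{\beta_l}$ says that $U_l$ is anchored. Otherwise $\max U_{l-1}>\beta_l>a$, so $l\ge2$, and the same inequality shows that $U_{l-1}$ is anchored. □

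**Theorem 2.1.** *For every final sequence $\pi^F$, the procedure localopt runs in $O(n^2)$ time. It returns an extension of $\pi^F$ if one exists, and reports failure otherwise.*

**Proof.** Each step takes $O(n^2)$ time, and any returned sequence is an extension. We assume that an extension exists and show that $\pi$ is stable.

If $\beta_l\to k$ with $k\in R$, then $k$ occurs later in the list of Step 1. Since $mdd(U_i)$ is stable and $\pi^F$ is final, it follows that $\pi$ respects $\to$. It remains to check the adjacent pairs that lie neither within $mdd(U_i)$ nor within $\pi^F$.

If $R$ is anchored, then $U_i=R$ and there is just one such pair. By Lemma 2.2 it is $(\max R,f)$, and it occurs at the same time in every extension. So we may assume that $R$ is not anchored.

Put $\beta_{m+1}=f$. Each pair $(x,y)$ to be checked has $y=\beta_{l+1}$ with $i\le l\le m$, and $x$ is the last job of $U_l$ in $\pi$. If $l>i$, then $x=\beta_l$. If $l=i$, then $i\ge1$, since for $i=0$ no job is blocked (Lemma 2.3) and $U_0$ is empty. Lemma 2.2 then gives $x=\max U_i>a$. In both cases $x\in\{\beta_1,\dots,\beta_l\}$.

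Condition (a) holds for $y\ne f$ because the list is sorted, and for $y=f$ because $x$ is not blocked.

For (b), let $x>y$, so that $p_x<p_y$. If $l>i$, then $U_l$ is not anchored. Hence $p(U_l)>d_x$ and
$$C_y=p(U_l)+p_y>d_x+p_x .$$
If $l=i$, then $i<m$ because $U_m=R$ is not anchored, and $x=\max U_{i+1}$ because $x>y$. As $U_{i+1}$ is not anchored,
$$C_y=p(U_{i+1})>d_x+p_x .\qquad\square$$

The neighbors of $\sigma\in\mathscr S_2$ in the neighborhood $\mathcal N_2$ of [2] are the sequences
$$localopt(k,\sigma_{j+1},\dots,\sigma_n),\qquad 2\le j\le n,\quad k\in\{\sigma_1,\dots,\sigma_{j-1}\},$$
for which the argument is a final sequence and the procedure succeeds. Connectivity now follows by the argument of [2].

**Theorem 2.2.** *Any sequence in $\mathscr S_2$ can be reached from any other by at most $n-1$ moves in $\mathcal N_2$.*

**Proof.** Let $j$ be the last position in which the current sequence $\sigma$ differs from the target $\tau$. Then $\tau_j\in\{\sigma_1,\dots,\sigma_{j-1}\}$, and $(\tau_j,\sigma_{j+1},\dots,\sigma_n)$ is a final sequence with extension $\tau$. By Theorem 2.1, some neighbor of $\sigma$ agrees with $\tau$ in positions $j,\dots,n$. Repeating this step proves the claim. □

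### 2.3. Comparison with the original operator

Theorem 2.1 also holds for the operator described in the text of [2, Section 4.2], because the two operators return the same extension. To see this, assume as in [2] that processing times and due dates are distinct, and let $\pi^F$ have an extension. By the proof of Lemma 2.1, *localopt*1 is $mdd$. For anchored $U$, Lemma 2.2 gives
$$mdd(U)=(mdd(U\setminus\{\max U\}),\ \max U).$$
If $R$ is anchored, both operators therefore return $(mdd(R),\pi^F)$. Suppose it is not.

*The list.* As $p(R)>d_x$ for all $x\in R$, condition (b) holds for any $x\in R$ placed directly before $f$. So exactly the unblocked jobs may stand there. Lemma 2.3 implies $m\ge1$, so $\max R$ is unblocked and passes the initial test of [2].

The original operator then takes the longest job $t$ that may stand before $f$ and has no successor in $R$. Unblocked jobs smaller than $a$ are predecessors of $a$, so $t=\beta_m$. The set $A$ of jobs of $R$ longer than $t$ contains all blocked jobs and no $\beta_l$. Thus the set sorted in [2], consisting of the jobs of $R$ larger than all jobs of $A$, is $\{\beta_1,\dots,\beta_m\}$.

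*The cut.* The original operator next finds the largest $q\ge 1$ with $p(U_{q-1})\le d_{\beta_q}$. The last paragraph of the proof of Lemma 2.3 shows that such a $q$ exists only if $i\ge1$, and that then $\max U_q\le\max U_i$. If $i=0$, no job is blocked and $A$ is empty, so both operators return $(\beta_1,\dots,\beta_m,\pi^F)$.

Let $i\ge1$, and write $z=\max U_i=\beta_k$. Then $p(U_{k-1})\le p(U_i)-p_z\le d_z$. Hence $q$ exists, $q\ge k$, and $z=\max\{\beta_1,\dots,\beta_q\}$. The original operator puts this job directly before $\beta_h,\dots,\beta_m$, where $h$ is determined by
$$p(U_{h-1})\le d_z+p_z<p(U_h),$$
and applies *localopt*1 to the rest. Now $U_i$ is anchored and $U_{i+1}$ is not, and $\max U_{i+1}$ is either $z$ or a longer job with a later due date. So $h=i+1$, and the result is $\pi$.

## 3. Concluding remarks

We have derived the extension theorem and the connectivity theorem of [2] for $1\,\|\sum T_j$ from a single stopping rule, with ties in the data allowed. The results of [2] on $P2\,\|\,C_{\max}$ and $1\,|\,prec\,|\sum C_j$ are independent of these theorems and already have short proofs.

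The procedure can also be run in $O(n\log n)$ time. Steps 1 and 2 need one sort and one scan. To compute $mdd$, keep the jobs with $d_j\le T+p_j$ in a heap ordered by $(p_j,j)$ and the others in a heap ordered by $j$. Each job changes heaps at most once, in the order of the values $d_j-p_j$. Finally, $\pi$ respects $\to$ whether or not an extension exists, so the test in Step 3 involves only adjacent pairs.
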